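# The cost of exact monotone optimization procedures for discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction

This paper determines how many order-preserving operations are needed to compute the optimal return of a discounted Markov decision process exactly. The transition law is fixed, the rewards are real variables, and a computation is a fixed list of arbitrary nondecreasing operations with two operands. With $N$ states and $K$ actions per state, the answer for almost every transition law lies between $K^N/(N-1)^2$ and $5K^N$. So inspecting all policies is nearly optimal among such computations.

The states form the set $S=\{1,\dots,N\}$ and each state has $K$ actions, where $N,K\ge2$. Action $k$ in state $i$ earns $r^k(i)\in[-1,1]$ and leads to state $j$ with probability $p^k_{ij}$. The discount factor satisfies $0<\beta<1$. We write $v^*$ for the vector of optimal returns and $V(r):=v^*(1)$.

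Wessels and van Nunen [1] associate with each stopping time $\tau$ and decision rule $D$ the operators

$$(L^D_\tau v)(i)=\mathbb E_D\Big(\sum_{n<\tau}\beta^n r_n+\beta^\tau v(x_\tau)\,\Big|\,x_0=i\Big),\qquad U_\tau v=\max_D L^D_\tau v .$$

Here $x_n$ and $r_n$ are the state and the reward at time $n$. They obtain two classes of procedures. Those of the first class iterate $U_\tau$, and are monotone in the rewards. Those of the second class also extract a policy and evaluate it. Howard's method [2] belongs to the second class. For fixed $\beta$ it finds $v^*$ exactly in a number of operations polynomial in $N$ and $K$ [3].

Could a good choice of stopping times, or any other monotone device, achieve the same? It can when there is no chance, by a shortest path recursion. It can when there is no choice, by elimination. We show that in general it cannot when both are present.

The standard method and its value-oriented variants are known not to be strongly polynomial ([4], [5]). Lower bounds for iterations confined to a span of residuals are given in [6], [7]. These results leave open what can be done with operators designed for the given transition law.

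For combinatorial problems, exponential bounds are known for programs using maximum and addition ([8], [9]), also with positive scalar factors [10]. Further monotone operations may reduce the cost exponentially [11]. Programs with arbitrary monotone operations were introduced by Pudlák [12] for Boolean functions. Our counting arguments follow the pattern of [8], which is to find an intermediate quantity that reveals much of the solution. The new ingredient is Theorem 2.2, which makes this possible without any assumption on the operations besides monotonicity.

In § 1 we define the programs and give examples.

In § 2 we show that the principle of [1] is complete in the following sense. An exact program with locally Lipschitz monotone operations can be replaced by one, no longer, that computes only maxima of rewards up to mixed stopping times.

In § 3 we prove the bound $K^N/(N-1)^2$ for almost all transition laws. We also prove an exponential bound for explicit processes with two actions and two equally likely successors.

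In § 4 we allow an error $\varepsilon$. For convex monotone operations, fixed $\beta$ and rational data in general position, the better of enumeration and the standard method is optimal up to a factor polynomial in the length of the data.

Extensions and limitations are discussed in § 5.

## § 1. Monotone programs

Let $\mathcal A$ be the set of pairs $a=(i,k)$, and write $r(a)=r^k(i)$.

**Definition 1.1.** A *monotone program* is a finite list of functions of $r$, called *nodes*. Each node is an input $r(a)$, a constant, or a *step*

$$g=\chi(g_1,g_2).$$

The *operands* $g_1,g_2$ are earlier nodes, and $\chi:\mathbb R^2\to\mathbb R$ is nondecreasing in both arguments. The last node is a step $F$, called the *output*. The *size* is the number of steps. The *depth* is the largest number of steps in a chain of operands.

The functions $\chi$ may differ from step to step. They may be discontinuous, and they may depend in any way on $\beta$ and the transition law.

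**Definition 1.2.**

a) A program has *error at most* $\varepsilon$ if $|F-V|\le\varepsilon$ on $[-1,1]^{\mathcal A}$. It is *exact* if this holds with $\varepsilon=0$.

b) A monotone program is *convex* if all its functions $\chi$ are convex. It is *elementary* if each step is $\lambda g_1+\mu g_2$ or $\max(\lambda g_1,\mu g_2)$ with $\lambda,\mu\ge0$.

**Examples.** The following programs are elementary.

1.1. Any finite composition of the standard, Gauss–Seidel and Jacobi operators of [1], applied to a constant vector. The standard method started at $0$ has error at most $\beta^n/(1-\beta)$ after $O(nKN^2)$ steps.

1.2. The return of one memoryless rule is a nonnegative combination of $N$ rewards. It takes $N-1$ steps.

1.3. Let all transitions be deterministic. Let $R_l(i,j)$ be the best discounted reward on a walk of $l$ transitions from $i$ to $j$. Then

$$V(r)=\max_{j\in S,\ 0\le l<N,\ 1\le c\le N}\Big(R_l(1,j)+\frac{\beta^l}{1-\beta^c}R_c(j,j)\Big),$$

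where terms without a walk are omitted. This gives an exact program of size $O(KN^3)$.

**Notation.** We write $\delta_i$ for the $i$-th unit vector of $\mathbb R^N$ and $e$ for the vector of ones. For $a=(i,k)$ and $z\in\mathbb R^{\mathcal A}$ put

$$u_a:=\delta_i-\beta\sum_jp^k_{ij}\delta_j,\qquad \partial z:=\sum_a z(a)u_a .$$

Thus $u_a\cdot e=1-\beta>0$ and $\|u_a\|_1\le2$. Unless stated otherwise, a *rule* is memoryless and not randomized. For a rule $D$, let $I_D$ be the set of pairs $(i,D(i))$ with $i$ reachable from state $1$ under $D$.

**Lemma 1.1.** Every process has an exact elementary program of size at most $5K^N$.

**Proof.** Eliminate the states $N,N-1,\dots,2$ in turn, trying every action each time. To eliminate $j$ by the pair $a=(j,k)$, replace $u_{a'}$ by $u_{a'}+\lambda u_a$ and $r(a')$ by $r(a')+\lambda r(a)$, with $\lambda=-u_{a'}(j)/u_a(j)$. This is done for each pair $a'$ of a remaining state.

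Every vector keeps a positive coordinate sum and nonpositive entries outside its own state. Hence $\lambda\ge0$. The number of steps is $\sum_{t=1}^{N-1}K^{t+1}(N-t)\le4K^N$. At the end the quotients $r(a)/u_a(1)$ are the returns of the $K^N$ rules. Their maximum takes $K^N-1$ further steps. ∎

We shall test programs on rewards for which all rules are optimal, and on rewards that single out one of them. For $\varphi\in\mathbb R^N$ define

$$r^\varphi(a):=u_a\cdot\varphi,\qquad r^{\varphi,D}(a):=\begin{cases}u_a\cdot\varphi&\text{if }a\in I_D,\\-1&\text{otherwise.}\end{cases}$$

The first expression is the familiar potential transformation of rewards (see [13]). For $\varphi\in\Omega:=(-\frac14,\frac14)^N$ both vectors lie in $[-1,1]^{\mathcal A}$, and $r^{\varphi,D}\le r^\varphi$.

**Lemma 1.2.**

a) If $z\ge0$ and $\partial z=\delta_1$, then $z\cdot r\le V(r)$.

b) The vectors $u_a$, $a\in I_D$, are linearly independent. We have $\delta_1=\partial x_D$ for a vector $x_D\ge0$ with support exactly $I_D$. The return of $D$ from state $1$ is $x_D\cdot r$.

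c) $V(r^\varphi)=\varphi(1)$ for all $\varphi$, and $V(r^{\varphi,D})=\varphi(1)$ for $\varphi\in\Omega$.

**Proof.** The optimality equation gives $r(a)\le u_a\cdot v^*$, which proves a). The vectors in b) are rows of the invertible matrix $I-\beta P_D$, and $x_D(a)$ is the expected discounted number of uses of $a$. Under $r^\varphi$ every rule has return $\partial x_D\cdot\varphi=\varphi(1)$. Passing to $r^{\varphi,D}$ raises no return and leaves that of $D$ unchanged. ∎

## § 2. The structure of exact programs

For a node $g$ of a monotone program we define on $\Omega$

$$G_g(\varphi):=g(r^\varphi),\qquad G^D_g(\varphi):=g(r^{\varphi,D}).$$

By monotonicity $G_g^D\le G_g$. For the output of an exact program both functions equal $\varphi(1)$.

**Theorem 2.1.** Suppose there is an exact monotone program of size $s$ whose functions $\chi$ are locally Lipschitz. Then there is an exact elementary program of size at most $s$ with the following property. Each node has a vector $b=b^+-b^-\in\mathbb R^N$, and is the maximum of finitely many expressions

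$$\sum_i b^+(i)\,(L_\tau^D0)(i).$$

Here $D$ is a randomized memoryless rule and $\tau$ is a mixed stopping time. For each of these pairs $(D,\tau)$, the initial measure $b^+$ leads to the same discounted terminal measure $b^-$.

**Proof.** By Rademacher's theorem, all $G_g$ and $G_g^D$ are differentiable at some common point $\varphi\in\Omega$. Put $b_g:=\nabla G_g(\varphi)$. If $G_g^D(\varphi)=G_g(\varphi)$, then $G_g^D$ also has gradient $b_g$, since $G_g^D\le G_g$.

Call $g$ *tight* for $D$ if this equality holds and $b_g\ne0$. The output is tight and has $b_F=\delta_1$. The input $r(a)$ has vector $u_a$, and it is tight exactly when $a\in I_D$. Constants are never tight.

Let the step $g$ be tight for $D$. Let $\psi$ satisfy $b_h\cdot\psi\le0$ for each tight operand $h$. Then every operand satisfies

$$G_h^D(\varphi+t\psi)\le G_h(\varphi)+o(t)\qquad(t\downarrow0).$$

This follows from the gradient if $G_h^D(\varphi)=G_h(\varphi)$, and from continuity otherwise. Since $\chi$ is monotone and locally Lipschitz, the same inequality holds for $g$. Hence $b_g\cdot\psi\le0$. By Farkas' lemma, $b_g$ is a nonnegative combination of the vectors of its tight operands.

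Keep only the nodes that are tight for some rule. Leave the inputs unchanged, and replace each kept step $g$ by a step $g'$ as follows.

- If $b_{g_1},b_{g_2}$ are independent and $b_g=\lambda b_{g_1}+\mu b_{g_2}$ with $\lambda,\mu>0$, put $g'=\lambda g_1'+\mu g_2'$. Whenever $g$ is tight, so are both operands.
- Otherwise let $g'$ be the maximum of $\lambda h'$ over the kept operands $h$ with $b_g=\lambda b_h$, $\lambda>0$. Whenever $g$ is tight, so is one of these.

By induction, $g'$ is a maximum of forms $z\cdot r$ with $z\ge0$ and $\partial z=b_g$. Moreover, if $g$ is tight for $D$, one of these $z$ is supported in $I_D$. By Lemma 1.2, the new output is at most $V(r)$ and at least the return of each rule. So the new program is exact.

Finally, let $z\ge0$ and $\partial z=b$. Put $\nu(i):=b^-(i)+\sum_kz(i,k)$. In state $i$, stop with probability $b^-(i)/\nu(i)$ and take action $k$ with probability $z(i,k)/\nu(i)$. If $\nu(i)=0$, stop. The equation $\partial z=b$ reads

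$$\nu(j)=b^+(j)+\beta\sum_{i,k}z(i,k)p^k_{ij}.$$

So $\nu$ solves the linear equations for the expected discounted numbers of visits from $b^+$. Their solution is unique, since $\beta<1$. Hence the expected reward is $z\cdot r$ and the discounted terminal measure is $b^-$. This last argument is the usual one for state-action frequencies (cf. [14]). ∎

For arbitrary monotone operations there is no chain rule. For instance, interleaving the binary digits of two numbers is monotone. We therefore replace gradients by cones of directions in which a node increases.

**Theorem 2.2.** Consider any exact monotone program. There are vectors $b_g\in\mathbb R^N$, one for each node and *independent of the rule*, and for each rule $D$ a set of *active* nodes, such that:

a) if $g$ is active, then $b_g=\partial z$ for a unique $z\ge0$ whose support $J_g^D$ is contained in $I_D$;

b) the output is active, and $J_F^D=I_D$;

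c) no constant is active, and an active input $r(a)$ has $J^D_{r(a)}=\{a\}$;

d) for an active step $g$, the set $J_g^D$ is contained in the union of the sets $J_h^D$ of its active operands.

**Proof.** Say that the pair $(g,D)$ is *separated* on an open ball $B\subset\Omega$ if some constant $c$ satisfies $G_g^D\le c\le G_g$ on $B$. This property passes to smaller balls.

Treat the finitely many pairs in turn, and shrink the current ball whenever this makes the pair separated. We obtain a ball $B$ such that each pair is either separated on $B$, or separated on no ball inside $B$. In the second case call $g$ active for $D$. The output is active, constants are not, and $r(a)$ is active exactly when $a\in I_D$.

If $g$ is active, $t>0$ and $\varphi,\varphi+te\in B$, then

$$G_g(\varphi)\le G^D_g(\varphi+te).\tag{2.1}$$

To see this, take a small ball around $\varphi+\frac t2e$. Since $u_a\cdot e>0$, all its points $\varphi'$ satisfy $r^\varphi\le r^{\varphi'}\le r^{\varphi+te}$. The pair is not separated on this ball, so the ball has points $\varphi',\varphi''$ with $G_g(\varphi')<G_g^D(\varphi'')$. Monotonicity gives (2.1).

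Let $M_g$ be the set of directions $\psi$ such that $G_g(\varphi)\le G_g(\varphi+s\psi)$ whenever $s\ge0$ and both points lie in $B$. This is a convex cone. Indeed, a segment in direction $\psi_1+\psi_2$ can be replaced by a fine staircase inside $B$. By monotonicity, $e$ is an interior point of $M_g$. Define

$$C_g:=\{b\mid b\cdot\psi\ge0\text{ for all }\psi\in M_g\}.$$

For the input $r(a)$ this is the ray through $u_a$. For the output it is the ray through $\delta_1$.

We claim that, for an active step $g$, the cone $C_g$ lies in the closed convex cone generated by the $C_h$ of its active operands.

In $\chi$, substitute $G_h$ for each active operand $h$, and a separating constant for each other operand. The resulting function $\hat G$ satisfies

$$G_g^D\le\hat G\le G_g\quad\text{on }B.\tag{2.2}$$

Let $\psi$ have nonnegative inner product with all vectors in the cones $C_h$ of the active operands. Then $\psi$ lies in the closure of each corresponding $M_h$. As $e$ is interior to $M_h$, we get $\psi+te\in M_h$ for all $t>0$. Hence $\hat G$ is nondecreasing in direction $\psi+te$. By (2.1) and (2.2),

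$$G_g(\varphi)\le\hat G(\varphi+ste)\le\hat G\big(\varphi+s(\psi+2te)\big)\le G_g\big(\varphi+s(\psi+2te)\big)$$

whenever $s>0$ and the three points lie in $B$. Cutting segments into short pieces gives $\psi+2te\in M_g$. Letting $t\downarrow0$, we find $b\cdot\psi\ge0$ for all $b\in C_g$. The claim now follows from the separation theorem for closed convex cones.

By induction, the cone of every active node lies in the cone generated by the independent vectors $u_a$, $a\in I_D$. Choose $b_g$ in the relative interior of $C_g$. This choice does not involve $D$. It gives a) and c), and with Lemma 1.2 b) it gives b).

For active $g$, the coefficient of $u_a$ is a nonnegative linear function on $C_g$. If it vanishes at $b_g$, it vanishes on all of $C_g$. So $C_g$ lies in the cone generated by the $u_a$ with $a\in J_g^D$. Applying this to the active operands of a step, the claim gives d). ∎

## § 3. Lower bounds for exact programs

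By Theorem 2.2, a node can help many rules only if its vector $b_g$ has many representations. For most processes it has very few short ones.

**Definition 3.1.** For sets $J_1,\dots,J_N\subset\mathcal A$ with at most $N-1$ elements each, consider the homogeneous linear system

$$b=\sum_{a\in J_l}z_l(a)u_a\qquad(l=1,\dots,N)\tag{3.1}$$

in the unknowns $b,z_1,\dots,z_N$. The process is in *general position* if all $p^k_{ij}$ are positive, and each system (3.1) has the largest rank that it attains when the $u_a$ range freely over $\mathbb R^N$.

**Lemma 3.1.** For every $\beta$, Lebesgue almost all transition laws are in general position. There are such laws whose probabilities have a common denominator of $O(N^2\log(KN))$ binary digits.

**Proof.** For each system choose a largest minor that is not identically zero as a polynomial in the $u_a$. It is nonzero at some point where all $u_a\cdot e\ne0$. Rescaling the $u_a$ only rescales columns. So the minor is also nonzero at a point where all $u_a\cdot e=1-\beta$.

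It is therefore a nonzero polynomial, of degree at most $N^2$, in the $p_{ij}^k$ with $j<N$. This proves the first statement.

There are at most $(KN+1)^{N^2}$ systems. So the product of the minors has degree less than $q_0:=2N^2(KN+1)^{N^2}$. It cannot vanish on the whole grid where each variable runs through $\{1,\dots,q_0\}/(Nq_0)$. All points of this grid define positive transition laws. ∎

The next lemma is known in the languages of discriminantal arrangements [15] and of list decoding [16]. We give a direct proof.

**Lemma 3.2.** In general position, each $b\ne0$ equals $\partial z$ for at most $N-1$ vectors $z$ with fewer than $N$ nonzero components.

**Proof.** Suppose that $z_1,\dots,z_N$ are distinct such vectors, with supports $J_1,\dots,J_N$. Choose $n_l\ne0$ orthogonal to all $u_a$, $a\in J_l$. These $N$ vectors are orthogonal to $b$, and hence dependent. Take a minimal dependent subfamily, indexed by $L$, and rescale it so that $\sum_{l\in L}n_l=0$. Then $|L|\ge2$, and every linear relation in the subfamily is a multiple of this one.

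Fix $a\in\mathcal A$ and $y\in\mathbb R^N$, and replace $u_a$ by $u_a+ty$. The rank of (3.1) is maximal, so it is constant for small $|t|$. Our solution therefore extends to a differentiable family of solutions. Differentiation at $t=0$ gives

$$\dot b=z_l(a)\,y+\sum_{a'\in J_l}\dot z_l(a')u_{a'}.$$

Take the inner product with $n_l$ and sum over $L$. Since $y$ is arbitrary, we get $\sum_{l\in L}z_l(a)n_l=0$. So $z_l(a)$ is the same for all $l\in L$. As this holds for every $a$, the $z_l$ are not distinct. ∎

**Theorem 3.1.** For a process in general position, and hence for almost every transition law, every exact monotone program has size at least

$$\frac{K^N}{(N-1)^2}.$$

**Proof.** All transition probabilities are positive. So for each of the $K^N$ rules, $I_D$ has $N$ elements and determines $D$.

Apply Theorem 2.2, and assign to $D$ the first active node $g$ with $J_g^D=I_D$. Since $N\ge2$, this node is a step. The sets of its active operands are proper subsets of $I_D$, and their union is $I_D$. Thus both operands are active, both sets are nonempty, and

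$$I_D=J^D_{g_1}\cup J^D_{g_2}.$$

The vectors $b_{g_1},b_{g_2}$ are nonzero and do not depend on $D$. By Lemma 3.2 there are at most $N-1$ possibilities for each of the two sets. So at most $(N-1)^2$ rules are assigned to any one step. ∎

Neither dense transitions nor irregular probabilities are needed for an exponential bound.

**Example 3.1.** Let $p\ge5$ be prime. On the integers modulo $p$ define the permutations $\pi_0(x)=x+1$ and $\pi_1(x)=x^{-1}$, with $0^{-1}=0$.

The states are the $N=4p$ triples $(x,t,\alpha)$ with $t,\alpha\in\{0,1\}$. The initial state, which plays the role of state $1$, is $(0,0,0)$. Action $k\in\{0,1\}$ leads from $(x,t,\alpha)$ to $(\pi_t(x),0,k)$ or $(\pi_t(x),1,k)$, each with probability $\frac12$.

The graphs joining $x$ to $x+1$, $x-1$ and $x^{-1}$ form a family of expanders (see [17]). Equally many edges leave a set by $+1$ and by $-1$. So there is an absolute constant $\eta>0$ such that

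$$\#\{(y,t)\mid y\in Y,\ \pi_t(y)\notin Y\}\ge\eta|Y|\qquad\text{whenever }|Y|\le p/2.\tag{3.2}$$

**Theorem 3.2.** For the process of Example 3.1 and any $\beta$, every exact monotone program has size at least $2^{\eta N/64-1}$.

**Proof.** Consider the $2^{p-1}$ maps $\sigma$ from the residues to $\{0,1\}$ with $\sigma(0)=0$. Let the rule $D$ belonging to $\sigma$ choose $\sigma(\pi_t(x))$ in state $(x,t,\alpha)$. It reaches exactly the $2p$ states $(x,t,\sigma(x))$. We identify $I_D$ with the set of all pairs $(x,t)$.

Start at the output. As long as $|J_g^D|>p/2$, pass to an active operand whose set is at least half as large. We arrive at a step $g$ whose set $J=J_g^D$ satisfies $p/4<|J|\le p/2$. Assign $\sigma$ to $g$.

The set $Y:=\{\pi_t(x)\mid(x,t)\in J\}$ satisfies $p/8<|Y|\le p/2$. Let $y\in Y$ and $\pi_t(y)\notin Y$. Then $(y,t)\notin J$, while $(y,t,\sigma(y))$ is a successor of an element of $J$. So $b_g$ is strictly negative in this state. By (3.2), this happens for at least $\eta p/16$ residues $y$.

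On the other hand, $b_g$ vanishes in all states $(x,t,1-\sigma(x))$. Hence $b_g$ alone determines a set of at least $\eta p/16$ residues, together with the values of $\sigma$ on it. So at most $2^{p-\eta p/16}$ maps are assigned to any one step. ∎

## § 4. Lower bounds for the error

For convex programs Theorem 3.1 has a quantitative form. Until its size approaches that of enumeration, a program gains on average only polynomially many correct digits per unit of depth.

**Theorem 4.1.** There is an absolute constant $c$ with the following property. Let the process be in general position, and let all numbers $\beta p_{ij}^k$ be multiples of $1/q$ for a positive integer $q$. If a convex monotone program has depth $d$, size less than $K^N/(N-1)^4$ and error at most $\varepsilon$, then

$$\varepsilon\ge(Nq)^{-cN^3d}.$$

We first give a stable version of Lemma 3.2. Put $\Gamma:=(Nq)^{c_0N^2}$, where $c_0$ is a sufficiently large absolute constant.

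**Lemma 4.1.** Let the process be as in Theorem 4.1. Consider finitely many vectors $\zeta_l$ and numbers $s_l>0$. Suppose that the support $J_l$ of each $\zeta_l$ is a nonempty proper subset of some $I_D$, and that

$$\zeta_l(a)\ge\Gamma s_l\quad(a\in J_l),\qquad\|\partial\zeta_l-\partial\zeta_{l'}\|_1\le12N\max(s_l,s_{l'}).$$

Then there are at most $(N-1)^2$ different sets $J_l$.

**Proof.** Arrange that $s_1\le s_2\le\cdots$, and put $b:=\partial\zeta_1$. Let $W_l$ be the span of the $u_a$, $a\in J_l$. Let $b_l$ be the orthogonal projection of $b$ on $Y_l:=W_1\cap\dots\cap W_l$.

The vectors $qu_a$ are integral, with entries of absolute value at most $q$. So each $W_j$ is defined by equations $n\cdot y=0$ with integer coefficients of absolute value at most $(Nq)^N$. For $j\le l$ these equations satisfy

$$|n\cdot b|=|n\cdot(b-\partial\zeta_j)|\le12N(Nq)^Ns_l.$$

Select at most $N$ independent ones that define $Y_l$. A nonsingular square submatrix of full rank has determinant at least $1$ in absolute value. So Cramer's rule gives $\|b-b_l\|_1\le(Nq)^{O(N^2)}s_l$.

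The same estimate then holds for $b_l-\partial\zeta_l\in W_l$. By Cramer's rule again, it holds for the coefficients of this vector in the basis $u_a$, $a\in J_l$. For large $c_0$ these coefficients are less than $\Gamma s_l$ in absolute value. So $b_l$ has a representation with support exactly $J_l$, and in particular $b_l\neq0$.

The $Y_l$ are thus a chain of nonzero proper subspaces. Hence there are at most $N-1$ different $b_l$. Apply Lemma 3.2 to each. ∎

**Proof of Theorem 4.1.** Put $\Lambda:=2\Gamma^N$, and suppose that $\varepsilon\le\Lambda^{-d}/(2q)$. It suffices to show that the size is at least $K^N/(N-1)^4$.

(i) Suppose an affine function $\gamma+y\cdot r$ lies below $F$ on the cube. Evaluate it at $r^\varphi$ with $\varphi=\frac12\operatorname{sign}(\partial y-\delta_1)$. By Lemma 1.2 c),

$$\gamma+\tfrac12\|\partial y-\delta_1\|_1\le\varepsilon.\tag{4.1}$$

(ii) Fix $D$ and run the program on $r^{0,D}$. At each step choose a subgradient $(\lambda_1,\lambda_2)$ of $\chi$. It is nonnegative, since $\chi$ is monotone. Composing the corresponding tangent planes gives affine functions $\ell_g(r)=\gamma_g+z_g\cdot r$, which agree with $g$ at $r^{0,D}$. For inputs and constants $\ell_g=g$. For steps,

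$$z_g=\lambda_1z_{g_1}+\lambda_2z_{g_2}\ge0,\qquad g-\ell_g\ge\lambda_1(g_1-\ell_{g_1})+\lambda_2(g_2-\ell_{g_2})\ge0.$$

The *weight* $w$ of a chain from the output to a node $h$ is the product of the $\lambda$'s along it. We have $z_F\ge wz_h$ and $F-\ell_F\ge w(h-\ell_h)$.

Let $\rho$ be the sum of the components of $z_F$ outside $I_D$. Then $\gamma_F=F(r^{0,D})+\rho\ge\rho-\varepsilon$. So (4.1) gives

$$\rho+\tfrac12\|\partial z_F-\delta_1\|_1\le2\varepsilon.\tag{4.2}$$

The restriction $\bar z$ of $z_F$ to $I_D$ therefore satisfies $\|\partial\bar z-\delta_1\|_1\le4\varepsilon$. Hence $\|\bar z-x_D\|_1\le4\varepsilon/(1-\beta)\le4q\varepsilon$. Since $x_D\ge1/q$ on $I_D$, we conclude that $z_F\ge1/(2q)$ on $I_D$.

(iii) Let two rules have chains to the same node $h$, with weights $w,w'$ and tangents $\ell_h,\ell_h'$. Put $\omega:=\min(w,w')$. By symmetry assume $\gamma_h'\ge\gamma_h$. The affine function $\ell_F+\omega(\ell_h'-\ell_h)$ lies below $F$, and its constant term is at least $-\varepsilon$. By (4.1) and (4.2),

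$$\omega\,\|\partial z_h-\partial z_h'\|_1\le8\varepsilon.\tag{4.3}$$

(iv) For fixed $D$, descend from the output as follows. At a node $g$ reached with weight $w$, put $\mu:=\min_{a\in I_D}wz_g(a)$. Pass to an operand if the corresponding minimum there is at least $\mu/\Lambda$.

The minimum is zero at inputs and constants. So the descent ends at a step $g$, to which we assign $D$. There $\mu\ge\Lambda^{1-d}/(2q)$, and hence $\varepsilon\le\mu/\Lambda$.

For $j=1,2$ put $y_j:=w\lambda_jz_{g_j}$. At most $N-1$ of its components on $I_D$ are as large as $\mu/\Lambda$. The interval $[\mu/\Lambda,\mu/2)$ is a disjoint union of $N$ intervals $[\theta,\Gamma\theta)$. Choose one that contains none of the components of $y_j$ on $I_D$, and put

$$J_j:=\{a\in I_D\mid y_j(a)\ge\Gamma\theta\}.$$

Both sets are proper subsets of $I_D$. Their union is $I_D$, because $y_1+y_2\ge\mu$ there. So both are nonempty, and $\lambda_1,\lambda_2>0$.

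Record at the node $g_j$ the restriction $\zeta$ of $z_{g_j}$ to $J_j$, together with $s:=\theta/(w\lambda_j)$. Then $\zeta\ge\Gamma s$ on $J_j$. Moreover $\|z_{g_j}-\zeta\|_1\le(N+2)s$, by (4.2) and $\varepsilon\le\theta$. By (4.3), two records at the same node satisfy

$$\|\partial\zeta-\partial\zeta'\|_1\le2(N+2)(s+s')+8\max(s,s')\le12N\max(s,s').$$

By Lemma 4.1, at most $(N-1)^2$ supports are recorded at any node. Since $J_1\cup J_2$ determines $D$, at most $(N-1)^4$ rules are assigned to any one step. ∎

**Remark.** Fix a rational $\beta$, and take the rational laws of Lemma 3.1. For $0<\varepsilon\le\frac12$, the least size of a convex monotone program with error at most $\varepsilon$ is

$$\min\{K^N,\ \log(1/\varepsilon)\},$$

up to factors polynomial in $N$ and $K$. The upper bound comes from Example 1.1 and Lemma 1.1.

## § 5. Extensions and remarks

The procedures of [1] may adapt their choices to the current iterate. This case reduces to ours as long as the operators come from a fixed collection. Let $\Phi_1,\dots,\Phi_M$ be operators computed from $r$ and $v$ by monotone programs of total size $s$, with $\Phi_jv^*\le v^*$. Let a procedure start at $v_0=-e/(1-\beta)$ and choose, by any method, iterates with $v_{n+1}\le\max_j\Phi_jv_n$. This includes each application of an $L^D_\tau$ whose $U_\tau$ is in the collection.

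With $\Phi v:=\max(v,\Phi_1v,\dots,\Phi_Mv)$ we have $v_n\le\Phi^nv_0\le v^*$. If the procedure reaches $v^*$ within $T$ iterations for all rewards, then $(\Phi^Tv_0)(1)$ is an exact program. In general position it follows that

$$T(s+MN)\ge K^N/(N-1)^2.$$

The proof of Theorem 2.2 does not use the number of operands. If steps may be arbitrary monotone functions of $f$ nodes, the proof of Theorem 3.1 gives the bound $K^N/N^f$. So even if every subproblem with $o(N/\log N)$ variable rewards and terminal values is solved in one step, $K^{(1-o(1))N}$ steps are needed.

The same proof applies to the optimal value of the $n\times n$ assignment problem, $n\ge3$. Take for $u_{ij}$ the sum of the unit vectors of row $i$ and column $j$. Replace $\delta_1$ by $e$, and the sets $I_D$ by the perfect matchings. Each matching has an active step whose set $J$ satisfies $n/3<|J|\le2n/3$, and $b_g$ determines the rows and the columns of $J$. So every exact monotone program has size at least $\binom n{\lceil n/3\rceil}$. This extends the exponential bounds of [8], [10] for that problem to arbitrary monotone operations.

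It is essential that the rewards are real. For rational data of bounded length and fixed $\beta$, the standard method followed by one rounding step is exact, and its size is polynomial in that length. The bounds of § 3 thus concern operation counts that do not depend on the precision, as in [3].

Finally, the bounds concern the return itself. We have not proved them for programs that only decide whether it exceeds a given number. They do not cover extrapolation from differences of iterates, or exact evaluation of a policy selected during the computation. By [3], the latter brings the cost down to a polynomial when $\beta$ is fixed.

## References

[1] J. Wessels, J.A.E.E. van Nunen, A principle for generating optimization procedures for discounted Markov decision processes, Memorandum COSOR 74-11, Eindhoven, 1974.

[2] R.A. Howard, Dynamic programming and Markov processes, MIT Press, Cambridge, 1960.

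[3] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011) 593–603.

[4] E.A. Feinberg, J. Huang, The value iteration algorithm is not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014) 130–131.

[5] E.A. Feinberg, J. Huang, B. Scherrer, Modified policy iteration algorithms are not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014) 429–431.

[6] V. Goyal, J. Grand-Clément, A first-order approach to accelerated value iteration, Oper. Res. 71 (2023) 517–535.

[7] J. Lee, E.K. Ryu, Accelerating value iteration with anchoring, NeurIPS 2023, arXiv:2305.16569.

[8] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, J. ACM 29 (1982) 874–897.

[9] S. Jukna, Lower bounds for tropical circuits and dynamic programs, Theory Comput. Syst. 57 (2015) 160–194.

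[10] C. Hertrich, M. Stargalla, Tropical circuits with scalar multiplication gates, arXiv:2607.11540 (2026).

[11] S. Jukna, H. Seiwert, Sorting can exponentially speed up pure dynamic programming, Inform. Process. Lett. 159–160 (2020) 105962.

[12] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symbolic Logic 62 (1997) 981–998.

[13] A.Y. Ng, D. Harada, S. Russell, Policy invariance under reward transformations: theory and application to reward shaping, Proc. ICML 1999, 278–287.

[14] C. Derman, Finite state Markovian decision processes, Academic Press, New York, 1970.

[15] C.A. Athanasiadis, The largest intersection lattice of a discriminantal arrangement, Beiträge Algebra Geom. 40 (1999) 283–289.

[16] J. Brakensiek, S. Gopi, V. Makam, Generic Reed–Solomon codes achieve list-decoding capacity, Proc. STOC 2023.

[17] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.
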